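# The price of growing delays for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling is often run with delayed or batched feedback, and experiments suggest that it tolerates this much better than upper confidence bound (UCB) algorithms do. We determine, up to logarithmic factors, how fast delays may grow before its asymptotic optimality is lost. If the reward of round $t$ is delayed by $o(t/\ln^3 t)$ rounds, unmodified Thompson Sampling still attains the Lai–Robbins constant, for both Bernoulli and Gaussian rewards. Delays proportional to $t$ have a price, which we compute exactly for Gaussian rewards delivered in geometric batches. If batch sizes grow by a factor $\rho>1$, the expected regret is asymptotic to $\rho$ times the Lai–Robbins bound. All of the excess comes from rare events: in probability, the regret still matches the bound. For Bernoulli rewards the factor is at least $\rho$ along a sequence of horizons. In contrast, UCB pays nearly a whole batch infinitely often. Its regret is therefore polynomial under delays that leave Thompson Sampling optimal.

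## 1 Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly chooses among arms with unknown mean rewards. Thompson Sampling (TS) [16] draws a mean for each arm from its posterior and plays the arm with the largest draw. Agrawal and Goyal [1] proved the first logarithmic regret bound for TS. It was then shown to match the lower bound of Lai and Robbins [12], for Bernoulli rewards [2, 10] and for one-parameter exponential families [11].

Those results assume that each reward is seen immediately. Chapelle and Li [3] found experimentally that TS is more robust than UCB when rewards come late. Agrawal and Goyal suggested randomization as the reason. They closed their paper by asking for a theoretical explanation, and noted that one would need both a sharper analysis of TS and lower bounds for its competitors.

This paper supplies both. TS loses nothing at first order even when a reward takes almost as long to arrive as the experiment has been running. At linear delays it loses a constant factor, which we identify. We first describe the problem and the algorithm.

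### 1.1 The multi-armed bandit problem with delays

There are $N$ arms with means $\mu_1>\max_{i\ne1}\mu_i$, and we write $\Delta_i=\mu_1-\mu_i$. We consider two models.

* In the *Bernoulli model*, all means lie in $(0,1)$, and $\mathrm{kl}$ is the Bernoulli KL divergence.
* In the *Gaussian model*, rewards have variance one, and $\mathrm{kl}(a,b)=(a-b)^2/2$.

The reward of round $t$ is delivered at the end of round $t+d_t$. The delays $d_t\ge0$ are fixed in advance and unknown to the learner, and rewards may arrive out of order. Put $D(t)=\max_{s\le t}d_s$.

Batched feedback is a special case. Batch $k$ has $B_k$ rounds and ends at round $t_k=B_1+\dots+B_k$, when all of its rewards are delivered.

Let $k_i(T)$ be the number of plays of arm $i$ in the first $T$ rounds. The regret and the Lai–Robbins constant are
$$\mathcal R(T)=\sum_{i\ne1}\Delta_i k_i(T),\qquad C^*=\sum_{i\ne1}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$
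We use the Lai–Robbins bound in the following form [12, Theorem 2]. If an algorithm has $\mathbb E\mathcal R(T)=o(T^a)$ for all $a>0$ on all instances, then for each $i\ne1$ and $\varepsilon>0$,
$$\Pr\left(k_i(T)\ge\frac{(1-\varepsilon)\ln T}{\mathrm{kl}(\mu_i,\mu_1)}\right)\to1. \tag{1}$$
In particular, $\liminf \mathbb E\mathcal R(T)/\ln T\ge C^*$. This also holds under delays, since a learner with immediate feedback can simulate them.

### 1.2 Thompson Sampling

The algorithm takes no account of pending rewards.

> **Algorithm 1.** In each round $t$:
> 1. For each arm $i$, let $n_i$ be the number of its delivered rewards and $S_i$ their sum.
> 2. Independently draw $\theta_i(t)$ from $\mathrm{Beta}(S_i+1,n_i-S_i+1)$ in the Bernoulli model, or from $\mathcal N(S_i/n_i,1/n_i)$ in the Gaussian model.
> 3. Play the arm with the largest $\theta_i(t)$.

The Gaussian version uses a flat prior, so we give it one reward from each arm before round 1. By the randomized rounding of [1, Algorithm 2], our Bernoulli upper bound extends to all rewards in $[0,1]$ with the same means.

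### 1.3 Our results

The instance is fixed as $T\to\infty$. Unnamed constants may depend on it and on the delay sequence.

**Theorem 1.** *In either model, if $d_t=O(t)$, then TS satisfies*
$$\mathbb E\mathcal R(T)\le (C^*+o(1))\ln T+O\Bigg(\sum_{1\le j\le 1+\log_2T}j^3\,\frac{D(2^j)}{2^j}\Bigg).$$
*In particular, $\mathbb E\mathcal R(T)=O(\ln^4T)$. If $d_t=o(t/\ln^3t)$, then $\mathbb E\mathcal R(T)/\ln T\to C^*$.*

**Theorem 2.** *Suppose that feedback is batched and $B_{k+1}/B_k\to\rho\in(1,\infty)$. In the Gaussian model, on every instance, TS satisfies*
$$\frac{\mathbb E\mathcal R(T)}{\ln T}\to\rho\,C^*,\qquad\text{while}\qquad \frac{\mathcal R(T)}{\ln T}\to C^*\ \text{ in probability}.$$
*In the Bernoulli model, on every instance, $\limsup \mathbb E\mathcal R(T)/\ln T\ge\rho\,C^*$.*

For example, updating the Gaussian posterior only at powers of two asymptotically doubles the expected regret. The batches in Theorem 2 have $\limsup d_t/t=\rho-1$. So in both models, TS is optimal under all delays $O(t^\beta)$ if and only if $\beta<1$.

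Our last result concerns the alternatives. Let $\mathrm{UCB}_c$ play the arm that maximizes $S_i/n_i+\sqrt{c\ln t/n_i}$. Call a rule *deterministic in the data* if its choice is a function of the delivered rewards alone.

**Theorem 3.** *Let $N=2$. Suppose that batch sizes are nondecreasing and $t_{k+1}/t_k$ is bounded. Let $B(t)$ be the size of the batch containing round $t$. For every $c>0$ and every Gaussian instance, $\mathrm{UCB}_c$ satisfies*
$$\mathbb E\mathcal R(T)\ge B(T/2)/\ln^4T\quad\text{for infinitely many }T. \tag{2}$$
*In either model, a rule that is deterministic in the data satisfies (2) on every instance, unless it has linear regret on some instance.*

With batches of size about $t^{0.99}$, TS has regret $(C^*+o(1))\ln T$, whereas the regret of UCB reaches $T^{0.99-o(1)}$. Theorem 3 does not cover algorithms that keep track of their pending plays.

We now compare these results with earlier work.

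* **Additive delay bounds.** Joulani et al. [6] bound regret with a term proportional to the largest number of pending rewards. Schlisselberg et al. [15] obtain the optimal coefficient for that term. Wu and Wager [17] give an additive bound for TS under i.i.d. delays. In Theorem 1, the number of pending rewards can be $T^{1-o(1)}$ while its cost is $o(\ln T)$.
* **TS with imposed batches.** The closest work is by Kalkanlı and Özgür [7]. They show that Gaussian TS attains $C^*$ almost surely when $B_{k+1}\le t_k^{1-\varepsilon}$ eventually. Their result does not bound expected regret, and it excludes geometric batches. Theorem 2 treats the excluded case and shows that expected and typical regret differ there.
* **Algorithms designed for batches.** In [8, 9], TS chooses its own batch sizes from the data. Elimination algorithms achieve logarithmic regret on geometric grids [5, 13]. Qiao and Wu [14] handle adversarial batch sizes, with bounds up to polylogarithmic factors. None of these determines the constant for unmodified TS under imposed delays.

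## 2 Proof Techniques

This section is informal.

**Main technical difficulties.** At time $t$, TS typically plays a suboptimal arm with probability at most about $1/t$. A run of lucky rewards can multiply this probability by a large factor $x$, and such a run has probability about $1/x$. With immediate feedback, a few more plays correct the mistake. With a delay comparable to $t$, about $x$ plays are made before any correction arrives. The cost of the event cancels its small probability, so it cannot be discarded.

**Proof outline for general delays.** We adapt the saturation argument of [1]. It shows that by time $t$ the best arm is well estimated; Kaufmann et al. [10] prove a statement of this kind without delays. It also shows that each other arm's posterior probability of exceeding $\mu_1$ has at some point dropped to $O(\ln t/t)$. A change of measure then bounds the expected maximum of all later values by $O(\ln^3t/t)$. A delay $d$ at time $t$ therefore costs $O(d\ln^3t/t)$.

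**Proof outline for geometric batches.** A posterior probability is a martingale under the prior. On a fixed instance it remains nearly a martingale over a small number of observations. Suppose that an arm is played only a few times in one batch. Its probability of being played is then almost unchanged in expectation, and the next batch is $\rho$ times longer. So each such play accounts for $\rho$ expected plays in the next batch.

We show that these plays number $(1+o(1))\ln T/\mathrm{kl}(\mu_i,\mu_1)$ in expectation, and that batches with many plays pass on almost nothing. This requires following the process backwards through several batches. The changes of measure are in the tradition of [12]. Fan and Glynn [4] use related ones to show that optimal algorithms have heavy-tailed regret.

## 3 Regret bound for general delays

Assume $d_t=O(t)$. We list the rewards of arm $i$ in order of delivery and call this list its *tape*. Delivery times do not depend on reward values, and pending rewards influence nothing. We may therefore take the tapes to be independent i.i.d. sequences.

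We use the following notation.

* $n_i(t)$ is the number of rewards of arm $i$ delivered before round $t$.
* $\hat\mu_{i,n}$ is the average of the first $n$ entries of its tape.
* $\pi_{i,n}(z)$ is the posterior probability, given those entries, that its mean exceeds $z$.
* $p_i(t)$ is the probability of playing arm $i$ in round $t$, given the earlier plays and delivered rewards. It is unchanged if we also condition on all tapes.
* $P_z$ is the law of a tape with mean $z$, and $\Lambda_n(\mu,z)$ is the likelihood ratio of $P_\mu$ to $P_z$ on $n$ entries.

Constants $c,C>0$ may change between occurrences. A probability is *negligible* if it is $O(1/(t\ln^at))$ for every $a$. The posterior estimates that we need are collected in Fact 1 in Appendix A.

**Lemma 1.** *There are constants $A,A'$ with the following property. Put $L=\ln t$ and $\delta=L^{-3}$. Let $\nu_i$ be the first $n$ with $\pi_{i,n}(\mu_1-\delta)\le A'L/t$. Outside an event of negligible probability:*

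1. *in every round $t'\ge t$, the posterior of arm 1 puts mass at most $t^{-3}$ outside $(\mu_1-\delta,\mu_1+\delta)$;*
2. *$\pi_{i,n}(\mu_1-\delta)\le t^{-3}$ for all $i\ne1$ and $n\ge AL$;*
3. *$n_i(t)\ge\nu_i$ for all $i\ne1$.*

The proof is in Appendix B.1.

**Lemma 2.** *For $i\ne1$ and $t\ge2$,*
$$\mathbb E\sup_{t'\ge t}\big[p_i(t')+\pi_{i,n_i(t')}(\mu_1)\big]\le C\,\frac{\ln^3t}{t}.$$

*Proof.* We may assume that $t$ is large. Put $z=\mu_1-\delta$. Outside the exceptional event of Lemma 1, both terms in the supremum are at most
$$2t^{-3}+\sum_{n<AL}\pi_{i,n}(z)\,\mathbf 1\{\nu_i\le n\}.$$
The event $\{\nu_i\le n\}$ depends only on the first $n$ entries of the tape. By Fact 1(a) and then Fact 1(b),
$$\mathbb E[\pi_{i,n}(z);\nu_i\le n]=\mathbb E_{P_z}[\pi_{i,n}(z)\Lambda_n(\mu_i,z);\nu_i\le n]\le P_z(\nu_i\le n)\le C(n+1)L/t.$$
Summing over $n<AL$ proves the lemma. ∎

*Proof of Theorem 1.* Fix $i\ne1$ and $0<\varepsilon<\Delta_i/2$, and put $z=\mu_1-\varepsilon$. Let $\bar n$ be the larger of $\lceil\ln T/\mathrm{kl}(\mu_i+\varepsilon,z)\rceil$ and the last $n$ with $\hat\mu_{i,n}>\mu_i+\varepsilon$. The latter has finite expectation by Chernoff's bound. By Fact 1(a), $\pi_{i,n}(z)\le1/T$ for all $n>\bar n$.

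A play of arm $i$ requires $\theta_i(t)>z$ or $\theta_1(t)\le z$. Lemma 1 gives $\sum_t\Pr(\theta_1(t)\le z)<\infty$. Hence
$$\mathbb E\,\#\{t\le T:\ i\text{ is played and }n_i(t)>\bar n\}=O(1). \tag{3}$$

Let $\sigma$ be the round of the $(\bar n+1)$-th play of arm $i$. All plays after round $\sigma+D(\sigma)$ are covered by (3). It remains to count plays in $(\sigma,\sigma+D(\sigma)]$ when $\sigma\le T$.

Given the tapes, $\sigma$ is a stopping time. The expected number of these plays is therefore the expected sum of $p_i(t)$ over that interval. Splitting according to $\sigma\in[2^{j-1},2^j)$ bounds it by
$$\sum_{1\le j\le1+\log_2T}D(2^j)\ \mathbb E\sup_{t\ge2^{j-1}}p_i(t)\le C\sum_{1\le j\le1+\log_2T}j^3\,\frac{D(2^j)}{2^j}.$$
Here $C$ does not depend on $\varepsilon$. Add $\mathbb E\bar n+O(1)$, sum over the arms with weights $\Delta_i$, and let $\varepsilon\downarrow0$. This gives the stated bound.

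If $d_t=o(t/\ln^3t)$, the summands tend to zero, so the sum is $o(\ln T)$. The matching lower bound follows from (1). ∎

In particular, (1) applies to TS whenever $d_t=O(t)$.

## 4 Exact regret for geometric batches

Now assume $B_{k+1}/B_k\to\rho>1$. Then $t_{k-1}$, $t_k$ and $B_k$ have the same order, and $\ln t_k\sim k\ln\rho$. Since regret is nondecreasing, it suffices to consider horizons $T=t_K$.

Fix a suboptimal arm $i$, and write $\Delta=\Delta_i$, $\kappa=\mathrm{kl}(\mu_i,\mu_1)$ and $\pi_n=\pi_{i,n}(\mu_1)$. Let $n_k$ be the number of its rewards delivered before batch $k$, and let $M_k$ be its number of plays in that batch. Given the past, $M_k$ is $\mathrm{Binomial}(B_k,p_k)$, where $p_k$ is its probability of being played.

We compare the mean $B_kp_k$ with
$$\lambda_k=B_k\,\pi_{n_k}.$$
Call batch $k$ *accurate* if $|B_kp_k-\lambda_k|\le(1+\lambda_k)/k$. This is determined when the batch starts.

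**Lemma 3.** *Batch $k$ fails to be accurate with probability $O(k^5/B_k)$. In the Gaussian model this probability is $o(1/B_k)$.*

The proof is in Appendix B.2.

We will also use that, for $M\sim\mathrm{Binomial}(B,p)$ and $m\ge0$,
$$\mathbb E[M;M\le m]\le Bp\,\Pr(M\le m)\le\mathbb E[M;M\le m+1]. \tag{4}$$
This follows from $\mathbb E[Mf(M)]=Bp\,\mathbb Ef(M'+1)$, where $M'\sim\mathrm{Binomial}(B-1,p)$ is coupled so that $M'\le M\le M'+1$.

### 4.1 The upper bound

In this subsection rewards are Gaussian, and we translate so that $\mu_1=0$. Let $Y_n$ be minus the sum of the first $n$ rewards of arm $i$. Write $\phi_n$ for the $\mathcal N(0,n)$ density and $\bar\Phi$ for the standard normal tail. Then
$$Y_n\sim\mathcal N(\Delta n,n),\qquad \pi_n=\bar\Phi(Y_n/\sqrt n).$$

Fix a large $k$, put $L=\ln B_k$, and let $A$ be twice the constant of Lemma 1. Define $u\in[0,1]$ by
$$\Pr(n_k=n,\ Y_n\in dy,\ \text{batches }k-3,k-2,k-1\text{ are accurate})=u\,\phi_n(y-\Delta n)\,dy.$$
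We regard $u$ as a function of $n$ and $\lambda=B_k\bar\Phi(y/\sqrt n)$. Note that $|d\lambda|=B_k\phi_n(y)\,dy$.

**Lemma 4.** *For all large $k$, all $n\le AL$ and $1\le\lambda\le L^2$, we have $u(n,\lambda)\le C/\lambda$. For each $\varepsilon>0$ there are constants $C_\varepsilon,\lambda_\varepsilon$ such that, if also $n\ge\varepsilon L$ and $\lambda\ge\lambda_\varepsilon$, then*
$$u(n,\lambda)\le\frac{C_\varepsilon}{\lambda\,\ln\lambda\,\ln\ln\lambda}.$$

The proof is in Appendix B.3.

By Lemma 3,
$$\mathbb EM_{k+1}\le(\rho+o(1))\,B_k\,\mathbb E\pi_{n_k+M_k}+o(1). \tag{5}$$
By Lemmas 1 and 3, at a cost of $o(1)$ we may restrict the expectation to the event that batches $k-3,\dots,k$ are accurate and $n_k+M_k\le AL$.

In an accurate batch with $\lambda_k=\lambda\le L^2$, Fact 2 bounds the conditional probability of $M_k=m\le AL$ by
$$q(m,\lambda)=C(1+m)^{-1/2}\exp\big(-(\sqrt m-\sqrt\lambda)^2/2\big). \tag{6}$$
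Here we used that $|\sqrt{B_kp_k}-\sqrt\lambda|$ is bounded. Note that $\int_0^\infty q(m,\lambda)\,d\lambda\le C$. If $\lambda>L^2$, the probability is at most $e^{-cL^2}$, so we may discard this case too.

Given $n_k=n$, $Y_n=y$ and $M_k=m$, the expectation of $\pi_{n+m}$ is $\bar\Phi(\tilde x)$, where $\tilde x=(y+\Delta m)/\sqrt{n+2m}$. Expanding the squares verifies the identity
$$\frac{(y-\Delta n)^2}{n}+\tilde x^2=\frac{y^2}{n}+\frac{(y-\Delta(n+m))^2}{n+2m}.$$
Since $\lambda\le L^2$, we have $y\ge\sqrt{nL}\ge cn$. Therefore
$$\bar\Phi(\tilde x)e^{\tilde x^2/2}\le1/\tilde x\le C(n+2m)^{-1/2}.$$
So the pair $(n,m)$ contributes to $B_k\mathbb E\pi_{n_k+M_k}$ at most
$$C\int_0^{L^2}\frac{u(n,\lambda)\,q(m,\lambda)}{\sqrt{n+2m}}\exp\left(-\frac{(y-\Delta(n+m))^2}{2(n+2m)}\right)d\lambda. \tag{7}$$

There are $O(L^2)$ pairs, so the range $\lambda<L^{-3}$ contributes $o(1)$ in total. On the remaining range, $y=\sqrt{2Ln}+O(\sqrt{n/L}\,\ln L)$. Put
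$$m_n=\frac{\sqrt{2Ln}}{\Delta}-n,\qquad w(n,m)=\frac1{\sqrt{n+2m}}\exp\left(-\frac{\Delta^2(m-m_n)^2}{4(n+2m)}\right).$$
The rest of (7) is then at most $Cw(n,m)\int_0^{L^2}uq\,d\lambda$. We distinguish two cases.

**Many plays: $m>L^{1/4}$.** The range $\lambda<m/4$ contributes $o(1)$ in total, by (6). On the remaining range, Lemma 4 bounds $\int uq\,d\lambda$ by $C/m$. If $n\ge\varepsilon L$, it gives the better bound $C_\varepsilon/(m\ln L\,\ln\ln L)$. We therefore estimate the sum of $w(n,m)/m$.

For $n\ge L/\Delta^2$, the derivative of $m_n$ in $n$ is at most $-(1-1/\sqrt2)$, and $n+2m$ has order $L$. Thus $\sum_nw(n,m)\le C$ for each $m$, and these $n$ contribute at most $C\ln L$ to $\sum w/m$.

For $n<L/\Delta^2$, we have $m_n\ge c\sqrt{nL}$ and $m_n\ge cn$. The terms with $m<m_n/2$ sum to at most $m_ne^{-cm_n}$. For the other terms, $n+2m$ has order $m$, so Fact 3 applies. Together these give
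$$\sum_m\frac{w(n,m)}m\le\frac C{m_n}\le\frac C{\sqrt{nL}}.$$

The total contribution of this case is at most
$$C\sum_{n<\varepsilon L}\frac1{\sqrt{nL}}+\frac{C_\varepsilon\ln L}{\ln L\,\ln\ln L}+o(1)\le C\sqrt\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, it is $o(1)$.

**Few plays: $m\le L^{1/4}$.** Put $n^*=2L/\Delta^2=L/\kappa$. If $|n-n^*|>L^{2/3}$, then $|m_n|\ge c\min(\sqrt{nL},L^{2/3})$, so $w(n,m)\le e^{-cL^{1/3}}$. These terms contribute $o(1)$.

Otherwise $a=y/n$ equals $\Delta+O(L^{-1/3})$, and
$$\tilde x^2-\frac{y^2}n=\frac{2anm(\Delta-a)+\Delta^2m^2}{n+2m}=o(1).$$
Hence $B_k\bar\Phi(\tilde x)=(1+o(1))\lambda$. For these terms we use the actual distribution of $M_k$ in place of (6). By accuracy and (4), they contribute at most $(1+o(1))\mathbb EX_k+o(1)$, where
$$X_k=M_k\,\mathbf 1\{n_k\le n^*+L^{2/3},\ M_k\le L^{1/4}+1\}.$$

Substituting both cases in (5) gives $\mathbb EM_{k+1}\le(\rho+o(1))\mathbb EX_k+o(1)$. Since $n_{k+1}=n_k+M_k$, on every sample path
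$$\sum_{k\le K}X_k\le(1+o(1))\frac{\ln t_K}{\kappa}.$$
As $K=O(\ln t_K)$, summing over batches and arms yields
$$\limsup_{T\to\infty}\mathbb E\mathcal R(T)/\ln T\le\rho\,C^*. \tag{8}$$

### 4.2 The lower bound and the typical regret

This subsection applies to both models. We assume $\mathbb E\mathcal R(T)=O(\ln T)$. In the Gaussian model this follows from (8). If it fails in the Bernoulli model, Theorem 2 holds trivially there.

Let $K\to\infty$, and now put $L=\ln t_K$ and $A=3/\kappa$. Fix a small $\eta>0$, and write $\xi_n=\sqrt n(\hat\mu_{i,n}-\mu_i)$. Call a batch $k\in[\eta K,K]$ *good* if it is accurate and
$$aL\le n_k\le AL,\qquad|\xi_{n_k}|\le H,\qquad\lambda_k\le L^5.$$

Choose $a>0$ small and then $H$ large. For large $K$, with probability at least $1-\eta$, every batch in $[\eta K,K]$ with $n_k\le AL$ is good. Accuracy follows from Lemma 3, and $n_k\ge aL$ follows from (1). Kolmogorov's maximal inequality bounds $\xi_n$ on $[aL,AL]$. Finally, Lemma 2 gives $\sum_{k\le K}\mathbb E\lambda_k=O(L^4)$, so Markov's inequality bounds all the $\lambda_k$.

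Put $g_n=\pi_n\Lambda_n(\mu_i,\mu_1)$. Let $Z_k$ be the log-likelihood ratio of $\mu_1$ to $\mu_i$ on the $M_k$ rewards of batch $k$. By definition,
$$\lambda_{k+1}=\frac{B_{k+1}}{B_k}\,\lambda_k\,\frac{g_{n_{k+1}}}{g_{n_k}}\,e^{Z_k}. \tag{9}$$
Given the past, weighting by $e^{Z_k}$ defines a probability measure $\tilde P$. It leaves the law of $M_k$ unchanged and gives the new rewards mean $\mu_1$.

**Lemma 5.** *Let $W$ be the sum of $M_k$ over those $k$ for which $M_k>L^{1/4}$ and batches $k-2,k-1,k$ are good. Then $\mathbb EW=o(L)$.*

The proof is in Appendix B.4.

Call the batches $k<\eta K+2$ *early*. By our assumption and Markov's inequality, they contain at most $\sqrt\eta L$ plays of arm $i$, except with probability $C_0\sqrt\eta$. Here $C_0$ does not depend on $\eta$.

**Convergence in probability.** Take $\bar n$ from Section 3, with $T=t_K$ and $\varepsilon$ small. With probability tending to one,
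$$\bar n=\lceil L/\mathrm{kl}(\mu_i+\varepsilon,\mu_1-\varepsilon)\rceil\le AL.$$
On the events above, the batch in which the count passes $\bar n$ contains at most $\sqrt\eta L+L^{1/4}+W$ plays of arm $i$. Later plays are bounded by (3). Letting $\eta,\varepsilon\downarrow0$ and using (1), we obtain $k_i(t_K)/L\to1/\kappa$ in probability.

**The expectation.** Let $F_k$ be the event that batch $k$ is good and $M_k\le L^{1/4}$. On the events above, each play that takes the count to a value at most $L/\kappa$ is early, is counted in $W$, or belongs to a batch satisfying $F_k$. By (1) and Lemma 5, for large $K$,
$$\sum_k\mathbb E[M_k;F_k]\ge(1-C_1\sqrt\eta)\,L/\kappa, \tag{10}$$
where $C_1$ does not depend on $\eta$.

Given the past and $M_k$, and uniformly on $F_k$, the event
$$\{Z_k\le L^{1/3},\ \ |\xi_{n_{k+1}}-\xi_{n_k}|\le L^{-1/8}\}$$
has $\tilde P$-probability $1-o(1)$. On this event, Fact 1(e) gives $g_{n_{k+1}}/g_{n_k}=1+o(1)$, and then (9) gives $\lambda_{k+1}\le e^{\sqrt L}$. Using (9), accuracy and (4),
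$$\mathbb E\min(\lambda_{k+1},e^{\sqrt L})\ge(\rho-o(1))\,\mathbb E[\lambda_k;F_k]\ge(\rho-o(1))\,\mathbb E[M_k;F_k]-o(1).$$

By Lemma 3, batch $k+1$ is inaccurate with probability $o(e^{-\sqrt L})$. So the same lower bound holds for $\mathbb EM_{k+1}$. Sum over $k$, apply (10), and let $\eta\downarrow0$. This gives
$$\liminf_{T\to\infty}\mathbb Ek_i(T)/\ln T\ge\rho/\kappa.$$
Summing over the arms and combining with (8) proves Theorem 2. ∎

## 5 Regret lower bound for deterministic algorithms

We now prove Theorem 3. Let $M_k$ be the number of plays of arm 2 in batch $k$. It suffices to show that, almost surely,
$$M_k\ge B_k/\ln^2t_k\quad\text{for infinitely many }k. \tag{11}$$
Indeed, (11) implies that the events $\{k_2(2^{j+1})\ge B(2^j)/(j+1)^2\}$ occur infinitely often. By Borel–Cantelli their probabilities are not summable, so infinitely many of them exceed $j^{-3/2}$. This gives (2) at the corresponding large horizons $T=2^{j+1}$.

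**UCB.** Almost surely both arms are played infinitely often. Otherwise the index of the abandoned arm would tend to infinity while the other index stayed bounded. So both empirical means converge.

For large $k$, arm 2 can therefore be played in batch $k$ only if its delivered count $n$ is at most $C\ln t_k$. Arm 1 then has count $n'=t_{k-1}+2-n>n$. Arm 2 is played in round $t$ of the batch exactly when
$$\hat\mu_{1,n'}-\hat\mu_{2,n}<\sqrt{c\ln t}\,\big(n^{-1/2}-n'^{-1/2}\big).$$
Its plays thus form a final segment of the batch.

If $0<M_k<B_k/\ln^2t_k$, the left side lies in an interval that depends only on $k$ and $n$. Its length is at most $Cn^{-1/2}B_k/(t_k\ln^{5/2}t_k)$. For fixed $k$ and $n$, the left side is Gaussian with density at most $\sqrt n$. Summing over $n\le C\ln t_k$ bounds the probability by $CB_k/(t_k\ln^{3/2}t_k)$, which is summable in $k$. Hence all but finitely many batches with $M_k>0$ satisfy (11).

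**Rules that are deterministic in the data.** Such a rule plays a single arm throughout each batch. So (11) holds if arm 2 is almost surely played infinitely often.

Otherwise, for some $n$, there is a positive probability that arm 2 is played at most $n$ times in all. This event involves only finitely many entries of its tape. It therefore keeps positive probability when $\mu_2$ is raised above $\mu_1$, and on that instance the regret is linear. ∎

**Conclusion.** TS remains asymptotically optimal under nearly linear delays, while UCB already has polynomial regret under polynomially growing batches. For Gaussian rewards in geometric batches, the price paid by TS is exactly the growth ratio. Two questions remain open. We have not closed the logarithmic gap between Theorem 1 and the condition $d_t=o(t)$. We have also not proved the upper bound $\rho C^*$ for Bernoulli rewards, because Section 4.1 uses the continuity of the reward distribution. Finally, the limits in Theorem 2 are asymptotic, and our proof gives no useful rate of convergence.

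## A Facts used in the analysis

**Fact 1.** *The following hold in both models. We omit the arm index.*

*(a) If $\hat\mu_n\le z$, then $\pi_n(z)\le e^{-n\,\mathrm{kl}(\hat\mu_n,z)}$. If $\hat\mu_n\ge z$, the same bound holds for $1-\pi_n(z)$. For $\mu<z$, we have $\pi_n(z)\Lambda_n(\mu,z)\le1$.*

*(b) $P_z(\pi_n(z)\le v)\le Cv$, uniformly in $n$ and $v$ and locally uniformly in $z$.*

*(c) Fix $A$ and let $L\to\infty$. Suppose that $n\le AL$, that $z$ and $z'$ are within $L^{-3}$ of $\mu_1$, and that $\pi_n(z)\ge e^{-3L}$. Then $\pi_n(z')=(1+O(L^{-2}))\,\pi_n(z)$.*

*(d) For fixed $y<\mu_1$ and small $v$, we have $P_{\mu_1}(\inf_n\pi_n(y)<v)\le Cv\,e^{-c\sqrt{\ln(1/v)}}$.*

*(e) Let $\sigma^2$ be the reward variance at mean $\mu_i<\mu_1$. There is $c_0>0$ such that, as $n\to\infty$ and uniformly for bounded $\xi_n$,*
$$\pi_n(\mu_1)\Lambda_n(\mu_i,\mu_1)=(c_0+o(1))\,n^{-1/2}e^{-\xi_n^2/(2\sigma^2)}.$$

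*Proof.* In the Gaussian model, $\pi_n(z)=\bar\Phi(\sqrt n(z-\hat\mu_n))$. In the Bernoulli model, let $S=n\hat\mu_n$, and write $F_{n,z}$ and $f_{n,z}$ for the binomial distribution and mass functions. By [1, Fact 1], $\pi_n(z)=F_{n+1,z}(S)$. Hence
$$(1-z)F_{n,z}(S)\le\pi_n(z)\le F_{n,z}(S). \tag{12}$$

(a) The first bound is Chernoff's, and the second follows by symmetry. If $\hat\mu_n\le z$, then $\Lambda_n(\mu,z)\le e^{n\,\mathrm{kl}(\hat\mu_n,z)}$, because $\hat\mu_n$ maximizes the likelihood. If $\hat\mu_n>z$, then $\Lambda_n(\mu,z)\le1$.

(b) In the Gaussian model, $\pi_n(z)$ is uniform under $P_z$. In the Bernoulli model, use (12) and $P_z(F_{n,z}(S)\le v)\le v$.

(c) In the Bernoulli model, each term of the binomial sum changes by a factor $e^{O((n+1)L^{-3})}$. In the Gaussian model, the argument $x$ of $\bar\Phi$ is at most $\sqrt{6L}$ and changes by $O(L^{-5/2})$. The derivative of $-\ln\bar\Phi(x)$ is at most $1+\max(x,0)$.

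(d) In the Gaussian model, write $v=\bar\Phi(x)$. The probability is at most
$$\sum_{n\ge1}\bar\Phi\big(x+\sqrt n(\mu_1-y)\big)\le v\sum_{n\ge1}e^{-x\sqrt n(\mu_1-y)},$$
which gives the claim.

In the Bernoulli model, $\pi_n(y)\ge(1-y)^{n+1}$, so only $n\ge c\ln(1/v)$ matter. Also, (a) shows that $\pi_n(y)<v$ forces $\hat\mu_n\le y+C/\sqrt n$. For such $n$ and $\hat\mu_n$, we have $\Lambda_n(\mu_1,y)\le e^{-cn}$. By (b), the probability for each $n$ is at most $Cve^{-cn}$. The sum is at most $Cv^{1+c}$.

(e) In the Gaussian model, the product equals $\bar\Phi(x)e^{x^2/2}e^{-\xi_n^2/2}$ with $x\sim\Delta_i\sqrt n$, and Mills' ratio applies.

In the Bernoulli model, the ratio $f_{n+1,\mu_1}(s-1)/f_{n+1,\mu_1}(s)$ increases in $s$. For $s=S-O(1)$ it tends to $r=\mu_i(1-\mu_1)/(\mu_1(1-\mu_i))<1$. Thus $\pi_n(\mu_1)\sim f_{n+1,\mu_1}(S)/(1-r)$. Multiplying by $\Lambda_n(\mu_i,\mu_1)$ gives a constant times $f_{n+1,\mu_i}(S)$, and the de Moivre–Laplace theorem applies. ∎

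**Fact 2.** *For $m\le B/2$, we have $f_{B,p}(m)\le C(1+m)^{-1/2}\exp\big(-(\sqrt m-\sqrt{Bp})^2\big)$.*

*Proof.* With the Bernoulli divergence, $f_{B,p}(m)=f_{B,m/B}(m)\,e^{-B\,\mathrm{kl}(m/B,p)}$. Apply Stirling's formula and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. ∎

**Fact 3.** *For fixed $c>0$, the sum $\sum_{m\ge1}m^{-1/2}e^{-c(m-m_0)^2/m}$ is bounded uniformly in $m_0\ge0$.*

*Proof.* Use $|m-m_0|/\sqrt m\ge|\sqrt m-\sqrt{m_0}|$, and group the terms according to $\lfloor\sqrt m\rfloor$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix $y$ strictly between $\mu_1$ and the second largest mean. Give arm 1 the quota $\lceil L^8\rceil$ and every other arm the quota $\lceil AL\rceil$. An arm is *saturated* once that many of its rewards have been delivered.

Take $A$ large. By Chernoff's bound and Fact 1(a) and (d), the tapes have the following properties except with negligible probability:

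* for all $n\ge L^8$, the posterior of arm 1 puts mass at most $t^{-3}$ outside $(\mu_1-\delta,\mu_1+\delta)$;
* $\pi_{i,n}(y)\le t^{-3}$ for all $i\ne1$ and $n\ge AL$;
* $\pi_{1,n}(y)\ge L^9/t$ for all $n$.

Fix such tapes. The second property gives part 2.

Choose $\Gamma\ge2$ with $s+d_s<\Gamma s$ for all $s\ge1$. Consider the $2N$ windows
$$\big(t\,\Gamma^{-2j-2},\ t\,\Gamma^{-2j-1}\big],\qquad 0\le j<2N,$$
in chronological order. Each contains at least $bt$ rounds, for a constant $b>0$. The rewards of each window are delivered before the next window begins, and before round $t$.

We use the following argument twice. Take an arm $i$, a number $v$, and a level $z$ such that every saturated arm other than $i$ draws above $z$ with probability at most $t^{-3}$. Call a round *open* if arm $i$ is unsaturated and draws above $z$ with probability at least $v$.

In an open round, some unsaturated arm is played with probability at least $v/2$. By Chernoff's bound, the probability that a window is entirely open but has fewer than $btv/4$ such plays is at most $e^{-btv/16}$.

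Suppose that $btv/4$ exceeds the total quota of the unsaturated arms. A window with that many plays then saturates a new arm once its rewards arrive. So, except with probability $Ne^{-btv/16}$, either $N$ consecutive windows contain a round that is not open, or all arms are saturated after their rewards arrive.

First use the earliest $N$ windows, with $i=1$, $z=y$ and $v=L^9/t$. Either alternative implies that arm 1 is saturated before the remaining windows begin. This proves part 1.

Then use the last $N$ windows, with $i\ne1$, $z=\mu_1+\delta$ and $v=A'L/(2t)$. The remaining quotas total at most $N\lceil AL\rceil$. For large $A'$ the argument therefore applies, with failure probability $O(t^{-3})$. If $n_i(t)<\nu_i$, then arm $i$ is unsaturated at round $t$, by part 2. By Fact 1(c), all rounds of these windows are then open. This contradicts both alternatives and proves part 3. ∎

### B.2 Proof of Lemma 3

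Let $t$ be the first round of batch $k$, so that $L=\ln t$ has order $k$. Suppose that the conclusions of Lemma 1 hold and that
$$\pi_{j,n_j(t)}(\mu_1)\le L^{-2}\quad\text{for all }j\ne1. \tag{13}$$
With $n=n_k$, we then have
$$(1-O(L^{-2}))\,\pi_{i,n}(\mu_1+\delta)\le p_k\le\pi_{i,n}(\mu_1-\delta)+t^{-3}.$$
If $\pi_{i,n}(\mu_1-\delta)\le t^{-3}$, both $B_kp_k$ and $\lambda_k$ are $O(t^{-2})$. Otherwise $n<AL$, and Fact 1(c) gives $p_k=(1+O(L^{-2}))\pi_n+O(t^{-3})$. In both cases the batch is accurate for large $k$.

By Lemma 2 and Markov's inequality, (13) fails with probability $O(L^5/t)$. This proves the first statement.

For the second statement, use the notation $Y_n$ of Section 4.1 for arm $j$, and write $\Delta=\Delta_j$. Define $x$ by $\bar\Phi(x)=A'L/t$, and put $h=2\sqrt{\ln L}$. If the conclusions of Lemma 1 hold but arm $j$ violates (13), there are $n'<n<AL$ with
$$Y_{n'}/\sqrt{n'}\ge x,\qquad Y_n/\sqrt n\le h. \tag{14}$$
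Fix such a pair. The two variables in (14) have variance one and correlation $r=\sqrt{n'/n}$.

Suppose first that $n\ge(4h/\Delta)^2$. The variable $Y_{n'}/\sqrt{n'}-2rY_n/\sqrt n$ has mean $-\Delta\sqrt{n'}$ and variance one. Under (14) it is at least $x-2rh\ge x-\Delta\sqrt{n'}/2$. So (14) has probability at most
$$\bar\Phi(x+\Delta/2)\le(A'L/t)\,e^{-\Delta x/2}.$$

Otherwise $n=O(\ln L)$. The variable $Y_{n'}/\sqrt{n'}-rY_n/\sqrt n$ has mean zero and variance at most $1-1/n$. Under (14) it is at least $x-h$. Since $(x-h)^2/2=L-O(\sqrt{L\ln L})$, the probability is at most $t^{-1}e^{-cL/\ln L}$.

Both bounds remain negligible after summing over the $O(L^2)$ pairs. ∎

### B.3 Proof of Lemma 4

For $0\le j\le3$, define $u_j$ in the same way as $u$, but at the start of batch $k-3+j$, requiring accuracy of the preceding $j$ batches. Thus $u_j\le1$ and $u_3=u$. We keep $L=\ln B_k$ throughout; the bound (6) holds for all four batches.

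Consider two consecutive batches among these, of sizes $B'$ and $B$. Let $(n,y)$ be the state at the start of the later one, with $n\le AL$. Write
$$y=x\sqrt n,\qquad\lambda=B\bar\Phi(x)\in[1,L^2].$$
If the earlier batch had $m$ plays, write its starting state as $(n-m,y')$, where
$$y'=x'\sqrt{n-m},\qquad\lambda'=B'\bar\Phi(x').$$

For $m\ge1$, the conditional density of $Y_{n-m}$ given $Y_n=y$ is $\phi_{n-m}(y')\phi_m(y-y')/\phi_n(y)$. Moreover,
$$\phi_{n-m}(y')\,dy'=|d\lambda'|/B',\qquad\phi_n(y)\ge x\bar\Phi(x)/\sqrt n\ge c\lambda/B.$$
The case $m=0$ contributes at most $Ce^{-c\lambda}$ to $u_{j+1}$. The case $\lambda'>L^2$ contributes at most $ALe^{-cL^2}$. Since $B/B'$ is bounded, (6) gives
$$\lambda\,u_{j+1}(n,\lambda)\le\frac C\lambda+C\sum_{m=1}^{n-1}\int_0^{L^2}u_j(n-m,\lambda')\,q(m,\lambda')\,\phi_m(y-y')\,d\lambda'. \tag{15}$$
We prove two properties of the kernel $q(m,\lambda')\phi_m(y-y')$.

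**Its total mass is bounded.** Substitute $\sqrt{\lambda'}=\sqrt m+s$, so that
$$q(m,\lambda')\,d\lambda'\le C(1+|s|)e^{-s^2/2}\,ds.$$
For fixed $s$, the admissible $m$ form an interval. On it, $x'$ decreases with $m$ and is at least $\sqrt L$. Therefore $y-y'$ increases by at least $\sqrt L/(2\sqrt n)\ge c$ when $m$ increases by one.

It follows that $|y-y'|\ge c|m-m_0|$ for some $m_0\ge0$ depending on $s$. Fact 3 gives $\sum_m\phi_m(y-y')\le C$, and integrating over $s$ proves the claim. By (15), $u_j\le C/\lambda$ for $j=1,2,3$. This is the first statement of the lemma.

**Its mass lies where $\lambda'$ is large.** Let $n\ge\varepsilon L$, and allow constants to depend on $\varepsilon$. We claim that, for a small $b>0$ and all large $\lambda$, the region where $\lambda'\le b\ln\lambda$ or $m>n/2$ has mass $O(\lambda^{-c})$.

First let $\lambda'\le b\ln\lambda$. For $m>4b\ln\lambda$, we have $q(m,\lambda')\le Ce^{-m/8}$, so these terms have total mass $O(\lambda^{-c})$.

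For $m\le4b\ln\lambda$, note that $\bar\Phi(x)/\bar\Phi(x')\ge\sqrt\lambda$. The derivative of $-\ln\bar\Phi$ is at most $2\sqrt L$ on $[x,x+1]$, so $x'-x\ge\ln\lambda/(4\sqrt L)$. Using $x\le\sqrt{2L}$, we get
$$y'-y\ge(x'-x)\sqrt{n-m}-\frac{xm}{\sqrt n}\ge\left(\frac{\sqrt{\varepsilon/2}}4-4b\sqrt{2/\varepsilon}\right)\ln\lambda.$$
For small $b$ this is at least $c\ln\lambda$, so $\phi_m(y-y')\le\lambda^{-c}$. These terms also have total mass $O(\lambda^{-c})$.

Now let $m>n/2$. If $\lambda'\le1$, then $q\le Ce^{-cL}$. Otherwise $x'\le\sqrt{2L}$, while $x=(1-o(1))\sqrt{2L}$. Hence $y-y'\ge c\sqrt{nL}$ and $\phi_m(y-y')\le e^{-cL}$. Since $\lambda\le L^2$, the claim follows.

Substituting both properties in (15) gives, for $n\ge\varepsilon L$,
$$u_{j+1}(n,\lambda)\le\frac{C_\varepsilon}\lambda\left(\lambda^{-c}+\sup_{n/2\le n'\le n,\ \ b\ln\lambda\le\lambda'\le L^2}u_j(n',\lambda')\right).$$
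Start from $u_1\le C/\lambda$. Applying this inequality with $\varepsilon/2$ gives $u_2\le C_\varepsilon/(\lambda\ln\lambda)$ for $n\ge\varepsilon L/2$. Applying it once more gives the stated bound on $u_3$. ∎

### B.4 Proof of Lemma 5

For an interval $I$, define
$$G_j(I)=\sum_k\mathbb E[\lambda_k;\ \lambda_k\in I,\ \text{batches }k-j,\dots,k\text{ are good}].$$

If batch $k$ is good and $\lambda_k\le4AL$, then $M_k\le10AL$ with conditional probability at least $1/2$. On every sample path,
$$\sum_kM_k\,\mathbf 1\{n_k\le AL,\ M_k\le10AL+1\}\le11AL+1.$$
By accuracy and (4), it follows that
$$G_0([0,4AL])=O(L). \tag{16}$$

Suppose that batches $k$ and $k+1$ are both good. By Fact 1(e), $g_{n_{k+1}}/g_{n_k}$ is bounded above and below by positive constants. So (9) gives
$$|\ln\lambda_{k+1}-V_k|\le C,\qquad\text{where }V_k=\ln\lambda_k+Z_k.$$
We also have $M_k\le AL$, which has conditional probability at most $e^{-cL}$ when $\lambda_k>4AL$. Changing measure to $\tilde P$, we obtain
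$$G_{j+1}([v,v'])\le o(1)+C\sum_k\mathbb E[\lambda_kr_k;\ \lambda_k\le4AL,\ \text{batches }k-j,\dots,k\text{ are good}], \tag{17}$$
where $r_k=\tilde P(\ln v-C\le V_k\le\ln v'+C)$.

Under $\tilde P$, the variable $Z_k$ is a sum of $M_k$ i.i.d. terms with mean $\kappa'=\mathrm{kl}(\mu_1,\mu_i)>0$ and finite positive variance. The count $M_k$ is binomial, with mean close to $\lambda_k$ by accuracy. The following therefore hold uniformly over good batches.

1. For bounded $\lambda_k$, the variable $V_k$ is bounded above in probability.
2. As $\lambda_k\to\infty$, we have $V_k/\lambda_k\to\kappa'$ in probability.
3. As $\lambda_k\to\infty$, the largest probability that $V_k$ lies in an interval of given length tends to zero. This is the central limit theorem applied given $M_k$.

Let $I=[\ln L/(20\kappa'),\ 20\ln L/\kappa']$. Its endpoints tend to infinity and have a fixed ratio. For this interval, properties 1 and 3 show that $r_k\to0$ uniformly. By (16) and (17), $G_1(I)=o(L)$.

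Next take the interval $[L^{1/5},L^5]$. Properties 1 and 2 show that $r_k\to0$ uniformly over $\lambda_k\notin I$. Hence
$$G_2([L^{1/5},L^5])\le C\,G_1(I)+o(L)=o(L).$$
By accuracy, the batches with $\lambda_k\ge L^{1/5}$ contribute $o(L)$ to $\mathbb EW$. In a good batch with $\lambda_k<L^{1/5}$, Chernoff's bound and (4) give $\mathbb E[M_k;M_k>L^{1/4}\mid\text{past}]\le Le^{-cL^{1/4}}$. There are $O(L)$ batches, so $\mathbb EW=o(L)$. ∎
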